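# How Many Submodular Minimizations Does a Parity Family Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Ramakrishnan minimize a submodular function over a parity family on $n$ elements by means of $n(n-1)$ minimizations over lattice families. We show that the optimal number, for deterministic algorithms that access the function only through such minimizations, is $n^2/4+O(n)$. The upper bound rests on a structural fact: after $2n$ minimizations, any parity family can be replaced by the complement of a lattice family. We also show that a quadratic overhead is unavoidable for arbitrary randomized algorithms with a value oracle. For polynomially bounded integer values, parity families can be handled with $\tilde O(n^{\alpha+2})$ queries if and only if unconstrained minimization can be done with $\tilde O(n^{\alpha})$ queries. Unconditionally, $\Omega(n^3)$ queries are needed. Finally, the largest possible number of minimal minimizers is exactly $\lfloor n^2/4\rfloor$ for $n\ge5$, and for fixed $k\ge 2$ the $k$-th smallest value requires $\Omega(n^{2k-2})$ minimizations, matching a recent algorithm of Mizutani.

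## 1. Introduction

Cut functions, matroid rank functions and entropies are all submodular, and the fact that such functions can be minimized in polynomial time [9] underlies much of combinatorial optimization. Applications often admit only some of the subsets, as in the odd cut problem of Padberg and Rao [15]. Few restrictions are known to preserve tractability. Among them are the triple families of Grötschel, Lovász and Schrijver [8], the more general parity families of Goemans and Ramakrishnan [5], congruences modulo a fixed prime power [14], and complements of hierarchical lattices [13]. In each case the algorithm forces a few elements in or out, minimizes over the remaining ones, and repeats this for many choices of the forced elements.

We ask how much of this repetition is necessary. For a parity family, the algorithm of [5] performs one minimization for every ordered pair of elements. We show that, asymptotically, a deterministic algorithm can save three quarters of these minimizations and no more. The same threshold $\lfloor n^2/4\rfloor$ is the exact maximum number of minimal minimizers when $n\geq 5$; the bound in [5] was $n(n-1)$.

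A count of subroutine calls leaves open the possibility that the minimizations could share their work, since they all concern one function. In terms of value queries, we rule this out. A single instance over a parity family can contain $\Omega(n^2)$ unrelated instances of unconstrained minimization. Consequently, for polynomially bounded integer values, the query exponent for parity families exceeds the unconstrained exponent by exactly two. We prove this although neither exponent is known.

Section 2 fixes the models and states the main results. Section 3 compares them with earlier work and gives applications to other restricted problems. Section 4 contains the lower bounds on the number of minimizations and the structural lemmas, and Section 5 contains the matching algorithms. Value queries are treated in Section 6.

## 2. Definitions, Preliminaries and Results

Let $V=\{1,\dots,n\}$. A *lattice family* is a family $\mathcal C\subseteq 2^V$ closed under union and intersection. A function $f$ is *submodular* on $\mathcal C$ if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B\in\mathcal C$. On $2^V$ this holds exactly when all *second differences*
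$$f(S+u+v)-f(S+u)-f(S+v)+f(S)\qquad(u\ne v,\ u,v\notin S)$$
are nonpositive.

Given $\mathcal G\subseteq\mathcal C$, we always write $\mathcal F=\mathcal C\setminus\mathcal G$. The family $\mathcal G$ is a *parity family* if
$$A,B\in\mathcal F\ \Longrightarrow\ (A\cap B\in\mathcal F\iff A\cup B\in\mathcal F).\tag{1}$$
It is a *triple family* if, for $A,B\in \mathcal C$, whenever three of $A,B,A\cap B,A\cup B$ lie in $\mathcal F$, so does the fourth. Triple families are parity families, and so are complements of lattice families.

It is convenient to add two symbols $s$ and $t$, regarding $s$ as an element of every set and $t$ as an element of none. Put $\hat V=V\cup\{s,t\}$. For $a,b\in\hat V$ let $\mathcal C_{ab}=\{S\in\mathcal C: a\in S,\ b\notin S\}$. A set *separates* two elements of $\hat V$ if it contains exactly one of them.

We order $\mathcal C$ by increasing $f(S)$, breaking ties by increasing $w(S)=\sum_{i\in S\cap V}2^i$. The words *first* and *earlier* and the symbol $\prec$ refer to this order, while *minimal* refers to inclusion. The first member of a lattice family is the unique minimal minimizer of $f$ over it.

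A *call* names a nonempty lattice family $\mathcal D\subseteq\mathcal C$ and returns its first member together with the value of that member. Evaluating $f$ is the case $|\mathcal D|=1$. A *strong call* also names a submodular function $\varphi$ on $\mathcal D$, and returns the minimum value and all minimizers of $f+\varphi$ over $\mathcal D$. When we count calls, they are the only access to $f$.

As in [5], our algorithms receive $\mathcal C$ through its usual digraph encoding [9, Section 10.3] and $\mathcal G$ through a membership oracle. Membership tests are not counted as calls. In our lower bounds for a specified family $\mathcal G$, the algorithm knows $\mathcal G$ in advance. Randomized algorithms must succeed with probability at least $2/3$ on every input, and all counts are worst-case.

**Theorem 1.** *For every $n\ge2$ there is a parity subfamily $\mathcal G$ of $2^V$ such that minimizing a submodular function over $\mathcal G$ requires at least $\lfloor n^2/4\rfloor-1$ strong calls deterministically, and at least $\frac23\lfloor n^2/4\rfloor-1$ with randomization.*

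The family in Theorem 1 is the complement of a lattice family. The next theorem explains why no parity family is much harder.

**Theorem 2.** *Let $\mathcal G$ be a nonempty parity subfamily of a lattice family $\mathcal C$, and let $f$ be submodular on $\mathcal C$. With at most $2n$ calls, and polynomially many other operations and membership tests, one can find either the first member of $\mathcal G$, or the digraph encoding of a nonempty lattice family $\mathcal L\subseteq\mathcal F$ such that $\mathcal G$ and $\mathcal C\setminus\mathcal L$ have the same first member.*

**Corollary 3.** *Under the same assumptions, if $n\ge5$, then $f$ can be minimized over $\mathcal G$ deterministically with at most $\lfloor n^2/4\rfloor+2n$ calls and polynomially many other operations and membership tests.*

**Theorem 4.** *For $n\ge5$, a submodular function has at most $\lfloor n^2/4\rfloor$ minimal minimizers over a parity family. This bound is attained, even by a modular function.*

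We now turn to algorithms that query individual values of $f$. Consider integer-valued submodular functions on $2^V$ with $|f|\le M$. Let $Q(n,M)$ be the number of queries that a randomized algorithm needs in order to find a minimizer. Let $P(n,M)$ be the corresponding number for minimization over the hardest nonempty parity subfamily of $2^V$.

**Theorem 5.** *For $n\ge2$ and integers $M\ge1$, with absolute implied constants:*

(i) $P(2n,\,360n^6M)=\Omega\big(n^2\,Q(n,M)/\log^2(2nM)\big)$;

(ii) $P(2n,\,40n^5)=\Omega(n^3)$;

(iii) $P(n,M)=O\big(n^2\log n\cdot Q(n,3nM)\big)$.

Part (iii) is just the algorithm of [5], and part (i) is its converse. Together they show that $P(n,n^c)=\tilde O(n^{\alpha+2})$ for every fixed $c$ if and only if $Q(n,n^c)=\tilde O(n^\alpha)$ for every fixed $c$. Here $\tilde O$ hides powers of $\log n$.

## 3. Previous Work and Applications

Unconstrained minimization can be done with $O(n^2\log n)$ value queries. Jiang [11] achieved this in exponential time, and Ene and Nguyen [4] in strongly polynomial time. The best lower bound recorded in [4] is $\Omega(n\log n)$ for deterministic algorithms, due to Chakrabarty, Graur, Jiang and Sidford [2].

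The closest precedent for our lower bounds is by Graur, Pollner, Ramaswamy and Weinberg [7]. They show that a deterministic algorithm needs $\binom n2$ value queries to minimize over $2^V\setminus\{\emptyset,V\}$, which is a parity family. We know of no larger earlier bound for parity families. Their family cannot give Theorem 1 or Theorem 5, because $n$ calls suffice for it. We borrow from them the device of lowering a single hidden value.

For directed cut functions, Krauthgamer and Trabelsi [12] gave conditional evidence that minimizations for different pairs cannot share much work. Under the Strong Exponential Time Hypothesis, all-pairs maximum flow in sparse digraphs takes time $n^{3-o(1)}$. Our bounds concern oracle models and need no hypothesis.

On the algorithmic side we use two earlier ideas. Lemma 11 extracts the combinatorial content of Claims 11.1 and 11.2 of [5]. Lemma 14 is essentially the theorem of Cheng and Hu [3] on arbitrary cut functions, with a proof in the style of Hassin [10]. The new ingredient connecting them is Lemma 12, which attaches a canonical lattice family to every chain that avoids a parity family.

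### 3.1. The $k$-th Smallest Value

Corollary 6 of [5] finds the second smallest value of a submodular function with $O(n^2)$ calls. Mizutani [13, Theorem 2.3 and Corollary 4.3] reaches the $k$-th smallest distinct value with $O(n^{2k-2})$ calls for fixed $k$. Both exponents are optimal.

**Theorem 6.** *Let $k\ge2$, $n\ge 2k-2$ and $N=\binom{\lfloor n/2\rfloor}{k-1}\binom{\lceil n/2\rceil}{k-1}$. Finding a set that attains the $k$-th smallest value of a submodular function on $2^V$ requires at least $N-1$ strong calls deterministically, and $\frac23N-1$ with randomization. For $k=2$ and $n\ge5$, it can be done with $\lfloor n^2/4\rfloor+n+1$ calls.*

### 3.2. Avoiding Several Lattice Families

Mizutani also minimizes over the sets lying outside $k$ lattice families, using $O(n^{2k})$ calls. This exponent is optimal too.

**Theorem 7.** *Fix $k\ge1$. Minimizing over the complement of a union of $k$ lattice families requires $\Omega(n^{2k})$ strong calls and $\Omega(n^{2k+1})$ value queries in the worst case, even with randomization. For these families and $n\geq 2k$, Theorem 5(i) holds with the factor $n^{2}$ replaced by $n^{2k}$ and a constant depending on $k$.*

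### 3.3. Triple Families and Even Cuts

In [5], triple families and parity families receive the same bound of $O(n^2)$ calls. Their true costs differ by a factor of order $n$.

**Theorem 8.** *Let $f$ be submodular on a nonempty lattice family $\mathcal C$. With at most $2n$ calls one can find at most $n+1$ sets that include the first member of every nonempty triple subfamily of $\mathcal C$. Conversely, a deterministic algorithm needs at least $n-1$ strong calls for the odd subsets of $V$.*

The $T$-even cuts are the sets $S\neq\emptyset,V$ with $|S\cap T|$ even. They form a union of $O(n)$ triple families, each inside its own lattice family [5, Section 3.1.2]. Theorem 8 therefore lowers the $O(n^3)$ calls used there to $O(n^2)$.

## 4. Proofs

### 4.1. Lower Bounds on the Number of Calls

**Lemma 9.** *Let $f_0$ be submodular on $2^V$, and suppose that*
$$f_0(S)+f_0(T)\ge f_0(S\cap T)+f_0(S\cup T)+3\tag{2}$$
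*for all distinct $S,T$ of size $\ell$. Let $\mathcal A$ consist of $N$ sets of size $\ell$. For $X\in\mathcal A$, obtain $f_X$ from $f_0$ by subtracting $1$ at $X$. Then each $f_X$ is submodular. If $X$ is uniform in $\mathcal A$, an algorithm making at most $q$ strong calls to $f_X$ outputs $X$ with probability at most $(q+1)/N$.*

**Proof.** Lowering the value at $X$ raises a second difference only when $X$ is one of its two middle sets. By (2), such a difference was at most $-3$. Hence $f_X$ is submodular.

Consider a strong call $(\mathcal D,\varphi)$, and let $\mu$ be the minimum of $f_0+\varphi$ over $\mathcal D$. The answers for $f_0$ and $f_X$ agree unless $X\in\mathcal D$ and $(f_0+\varphi)(X)\le\mu+1$. If two distinct members $X,X'$ of $\mathcal A$ had this property, then (2) and the submodularity of $\varphi$ would give
$$2\mu+2\ \ge\ (f_0+\varphi)(X\cap X')+(f_0+\varphi)(X\cup X')+3\ \ge\ 2\mu+3 .$$
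So each call distinguishes at most one $f_X$ from $f_0$.

Fix the random choices of the algorithm and run it on $f_0$ for at most $q$ calls. For all but at most $q$ choices of $X$, the run on $f_X$ is identical. Its output is correct for at most one of these choices. ∎

We say that a family $\mathcal G\subseteq2^U$ has a *tie of size $N$* if there are $N$ sets of a common size $\ell$, forming $\mathcal A\subseteq\mathcal G$, and an integer-valued modular function $h$ with $|h|\le|U|$, such that $h=0$ on $\mathcal A$ and $h\ge1$ on $\mathcal G\setminus\mathcal A$. We use three examples.

(a) Split $U$ into nonempty parts $A$ and $B$, and let
$$\mathcal G=\{X: X\cap A\ne\emptyset,\ B\not\subseteq X\}.$$
The other subsets are those satisfying all implications $a\in X\Rightarrow b\in X$ with $a\in A$ and $b\in B$. They form a lattice family, so $\mathcal G$ is a parity family. Take $h(X)=|X\cap A|+|B\setminus X|-2$. The sets $B-b+a$ form a tie of size $|A||B|$, which is $\lfloor |U|^2/4\rfloor$ for a balanced split.

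(b) Split $U$ into $2k$ nearly equal nonempty parts $A_1,B_1,\dots,A_k,B_k$. Impose the condition of (a) on every pair $A_i,B_i$, and add the $k$ functions $h$. The result is the complement of a union of $k$ lattice families, with a tie of size $\prod_i|A_i||B_i|=\Omega(|U|^{2k})$.

(c) For the odd sets, $h(X)=|X|-1$ gives a tie of size $|U|$.

**Lemma 10.** *If $\mathcal G\subseteq 2^V$ has a tie of size $N$, then minimizing over $\mathcal G$ requires at least $N-1$ strong calls deterministically, and $\frac23N-1$ with randomization.*

**Proof.** The function $f_0(S)=2n^2h(S)-2(|S|-\ell)^2$ is submodular and satisfies (2). It vanishes on $\mathcal A$ and is nonnegative on $\mathcal G$. Thus $X\in\mathcal A$ is the only minimizer of $f_X$ over $\mathcal G$, and Lemma 9 applies. ∎

Examples (a), (b) and (c) now prove Theorem 1 and the lower bounds on calls in Theorems 7 and 8.

**Proof of the lower bound in Theorem 6.** Take a balanced split $V=A\cup B$ and put
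$$f_0(S)=3\min\{|S\cap A|,\,|B\setminus S|\}=3|S\cap A|-3\max\{|S|-|B|,\,0\}.$$
The second expression shows that $f_0$ is submodular and satisfies (2) with $\ell=|B|$. Let $\mathcal A$ consist of the $N$ sets with $|X\cap A|=|B\setminus X|=k-1$; they all have size $|B|$. The $k$ smallest values of $f_X$ are $0,3,\dots,3(k-2)$ and $3(k-1)-1$. Only $X$ attains the last of these, so Lemma 9 applies. ∎

### 4.2. Lattice Families That Avoid a Parity Family

In this subsection $\mathcal G$ is a parity subfamily of $\mathcal C$. Call a family $\mathcal H$ *half-closed* if, for all $A,B\in\mathcal H$, at least one of $A\cap B$ and $A\cup B$ belongs to $\mathcal H$. Write $\langle\mathcal H\rangle$ for the lattice family generated by $\mathcal H$. All unions and intersections below are of at least one set.

**Lemma 11.** *If $\mathcal H\subseteq\mathcal F$ is half-closed, then $\langle\mathcal H\rangle\subseteq\mathcal F$.*

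**Proof.** We begin with a consequence of (1).

**Claim 11.1.** *If all intersections of sets among $T_1,\dots,T_k$ lie in $\mathcal F$, then so does $T_1\cup\dots\cup T_k$. The same holds with unions and intersections exchanged.*

**Proof.** Use induction on $k$. The set $T=T_1\cup\dots\cup T_{k-1}$ lies in $\mathcal F$. So does $T\cap T_k$, by the induction hypothesis for the $k-1$ sets $T_i\cap T_k$. Now (1) gives $T\cup T_k\in\mathcal F$. The second statement is symmetric. ∎

Let $I$ be an intersection of members of $\mathcal H$. The family $\mathcal H_I=\{S\in\mathcal H:S\supseteq I\}$ is half-closed, and the intersection of its minimal members is $I$.

Suppose that $D\in\mathcal H_I$ and that $T$ is minimal in $\mathcal H_I$. Either $T\subseteq D$, or $D\cap T$ is a proper subset of $T$ and so is not in $\mathcal H_I$. In both cases $D\cup T\in\mathcal H_I$. Hence every union of minimal members lies in $\mathcal H_I\subseteq\mathcal F$, and Claim 11.1 gives $I\in\mathcal F$.

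The sets $I$ are closed under intersection, and every member of $\langle\mathcal H\rangle$ is a union of such sets. A second application of Claim 11.1 completes the proof. ∎

Let $\mathcal K=\{K_0\subset K_1\subset\dots\subset K_p\}$ be a nonempty chain. Its *blocks* are the sets $P_i=K_i\setminus K_{i-1}$ for $1\le i\le p$. A set is *aligned* with $\mathcal K$ if it consists of $K_0$ together with some, possibly none, of the blocks. Equivalently, every pair in $\hat V$ that it separates is also separated by a member of $\mathcal K$. The *windows* of a set $S$ are
$$S[i,j]=K_i\cup(S\cap K_j)\qquad(0\le i,j\le p).$$
Thus $S[i,j]=K_i$ when $i\ge j$, and $S[0,p]=S$ when $S$ is aligned. For a chain $\mathcal K\subseteq\mathcal F$, define
$$\mathcal L(\mathcal K)=\{S\in\mathcal C:\ S\text{ is aligned with }\mathcal K\text{ and all windows of }S\text{ lie in }\mathcal F\}.$$

**Lemma 12.** *Let $\mathcal K\subseteq\mathcal F$ be a nonempty chain.*

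(i) *$\mathcal L(\mathcal K)$ is a lattice family contained in $\mathcal F$, and $\mathcal K$ is a maximal chain in it.*

(ii) *If $\mathcal K'$ is a chain with $\mathcal K\subseteq\mathcal K'\subseteq\mathcal F$, then $\mathcal L(\mathcal K)\subseteq\mathcal L(\mathcal K')$.*

**Proof.** (i) The windows of a member of $\mathcal K$ belong to $\mathcal K$, so $\mathcal K\subseteq\mathcal L(\mathcal K)\subseteq\mathcal F$. The chain is maximal because no further aligned set can be inserted into it.

Let $S,T\in\mathcal L(\mathcal K)$. Their union and intersection are aligned members of $\mathcal C$. Put $A=S[i,j]$ and $B=T[i,j]$, so that
$$A\cap B=(S\cap T)[i,j],\qquad A\cup B=(S\cup T)[i,j].$$
We prove by induction on $j-i$ that both of these sets lie in $\mathcal F$. Since $A,B\in\mathcal F$, by (1) it suffices to prove this for one of them. The case $j\le i$ is trivial, so let $i<j$.

*Case 1: $P_{i+1}\subseteq S$.* Then $A\cup B=(S\cup T)[i+1,j]$, which lies in $\mathcal F$ by induction.

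*Case 2: $P_{i+1}\cap S=\emptyset$.* The set $D=(S\cap T)[i+1,j]$ lies in $\mathcal F$ by induction. Moreover $A\cup D=S[i+1,j]\in\mathcal F$ and $A\cap D=A\cap B$. Applying (1) to $A$ and $D$ gives $A\cap B\in\mathcal F$.

(ii) We may assume that $\mathcal K'$ has just one additional member $K$. Let $S\in\mathcal L(\mathcal K)$. It remains aligned with $\mathcal K'$. Apart from $K$ itself, its new windows have the forms $K_i\cup(S\cap K)$ and $K\cup(S\cap K_j)$. If $K\subset K_0$ or $K\supset K_p$, each of these is $K$ or an old window. So assume that $K_{r-1}\subset K\subset K_r$.

Consider $K_i\cup(S\cap K)$. It equals $K_i$ if $i\ge r$. It equals $S[i,r-1]$ if $i<r$ and $P_r\cap S=\emptyset$. In the remaining case it equals $S[i,r]\cap K$. There $S[i,r]\cup K=K_r\in\mathcal F$, so (1) places the window in $\mathcal F$.

Consider $K\cup(S\cap K_j)$. It equals $K$ if $j<r$. It equals $S[r,j]$ if $j\ge r$ and $P_r\subseteq S$. In the remaining case it equals $S[r-1,j]\cup K$. There $S[r-1,j]\cap K=K_{r-1}\in\mathcal F$, and (1) applies again. ∎

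**Lemma 13.** *Let $n\ge5$ and let $\mathcal L\subseteq\mathcal C$ be a nonempty lattice family. Then $\mathcal C\setminus\mathcal L$ is a union of at most $\lfloor n^2/4\rfloor$ families $\mathcal C_{ab}$ with $a,b\in\hat V$. They can be found in polynomial time from the encoding of $\mathcal L$.*

**Proof.** Take a maximal chain $K_0\subset\dots\subset K_p$ in $\mathcal L$. By Birkhoff's representation theorem, there is a partial order on its blocks such that $\mathcal L$ consists of the aligned sets whose blocks form a down-set. Choose the following pairs $(a,b)$:

- $(s,v)$ for each $v\in K_0$, and $(v,t)$ for each $v\in V\setminus K_p$;
- the arcs of a directed cycle through each block of size at least two;
- one pair with $a\in P$ and $b\in P'$ whenever the block $P$ covers the block $P'$.

A set lies outside $\mathcal L$ exactly when it contains $a$ but not $b$ for some chosen pair.

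The first two kinds contribute one pair for each element of $V$ that is not a singleton block. This number is at most $\min\{n,2(n-p)\}$. The cover graph of a partial order has no triangle, so by Mantel's theorem the third kind contributes at most $\lfloor p^2/4\rfloor$ pairs. If $p\le2$, the total is at most $n+1\le\lfloor n^2/4\rfloor$. If $p\ge3$, the bound follows from
$$\lfloor n^2/4\rfloor-\lfloor p^2/4\rfloor=\sum_{i=p+1}^n\lfloor i/2\rfloor\ge2(n-p).\qquad∎$$

**Proof of Theorem 4.** Example (a) attains the bound with $f=h$. For the upper bound, let $\mu$ be the minimum of $f$ over $\mathcal G$. Let $\mathcal H$ consist of the members of $\mathcal C$ of value less than $\mu$, together with those of value $\mu$ that contain no minimizer of $f$ over $\mathcal G$. Then $\mathcal H\subseteq\mathcal F$.

Let $A,B\in\mathcal H$. If neither $A\cap B$ nor $A\cup B$ has value less than $\mu$, submodularity forces all four values to equal $\mu$. Then $A\cap B\in\mathcal H$, because it is a subset of $A$. So $\mathcal H$ is half-closed.

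The same argument applies to distinct minimal minimizers $X,X'$, because $X\cap X'$ is a proper subset of $X$. It gives
$$X\cap X'\in\mathcal H\quad\text{or}\quad X\cup X'\in\mathcal H.\tag{3}$$
In particular, if $\mathcal H$ is empty there is only one minimal minimizer.

Otherwise apply Lemma 13 to $\langle\mathcal H\rangle$. By Lemma 11, the resulting families $\mathcal C_{ab}$ cover $\mathcal G$. Each of them is a lattice family disjoint from $\mathcal H$, so by (3) it contains at most one minimal minimizer. ∎

## 5. Algorithmic Implications

For distinct $u,v\in\hat V$, let $Z_{uv}$ be the first member of $\mathcal C$ that separates $u$ and $v$. If there is none, put $Z_{uv}=\infty$, which comes after every set. Computing $Z_{uv}$ takes at most two calls, and at most one if $u$ or $v$ belongs to $\{s,t\}$.

**Lemma 14.** (cf. Cheng and Hu [3], Hassin [10]) *With at most $2n$ calls one can find a family $\mathcal Z\subseteq\mathcal C$ of at most $n+1$ sets that contains every $Z_{uv}\ne\infty$.*

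**Proof.** Start with $R=\{s,t\}$ and $\mathcal Z=\{Z_{st}\}$. We add the elements of $V$ to $R$ one at a time, maintaining the assertion for all pairs in $R$.

To add $v$, let $\delta(u)$, for $u\in R$, be the first member of the current $\mathcal Z$ that separates $u$ and $v$, or $\infty$ if there is none. Choose $u$ with $\delta(u)$ as late as possible. Compute $Z_{uv}$ and add it to $\mathcal Z$ unless it is $\infty$.

Let $x\in R\setminus\{u\}$ with $Z_{xv}\ne\infty$. The earliest of $Z_{ux},Z_{uv},Z_{xv}$ separates exactly two of the three pairs, so it occurs exactly twice in this list. If $Z_{xv}$ is one of these occurrences, it now belongs to $\mathcal Z$. Otherwise $Z_{uv}=Z_{ux}$ was in $\mathcal Z$ already, and
$$\delta(u)=Z_{uv}\prec Z_{xv}\preceq\delta(x),$$
contrary to the choice of $u$.

The number of calls is at most $1+1+2(n-1)=2n$. ∎

**Proof of Theorem 2.** List $\mathcal Z$ as $Z_1\prec\dots\prec Z_m$. Since $Z_1=Z_{st}$ is the first member of $\mathcal C$, we are done if $Z_1\in\mathcal G$. Assume that $Z_1\in\mathcal F$.

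Define chains $\mathcal K_1\subseteq\dots\subseteq\mathcal K_m$ as follows. Put $\mathcal K_1=\{Z_1\}$. If $\mathcal K_{r-1}=\{K_0\subset\dots\subset K_p\}$, obtain $\mathcal K_r$ by inserting the sets
$$Z_r\cap K_0,\qquad K_{i-1}\cup(Z_r\cap K_i)\quad(1\le i\le p),\qquad Z_r\cup K_p .$$
Then $\mathcal K_r\subseteq\langle Z_1,\dots,Z_r\rangle$, and each of $Z_1,\dots,Z_r$ is aligned with $\mathcal K_r$. Let $j$ be the largest index with $\mathcal K_j\subseteq\mathcal F$, and put $\mathcal L=\mathcal L(\mathcal K_j)$. By Lemma 12(i), this is a lattice family contained in $\mathcal F$.

Let $S^*$ be the first member of $\mathcal G$, and let $\mathcal H=\{S\in\mathcal C:S\prec S^*\}$. For small $\varepsilon>0$, the order $\prec$ is the order by the submodular function $f+\varepsilon w$. Hence $\mathcal H$ is half-closed, and Lemma 11 gives $\langle\mathcal H\rangle\subseteq\mathcal F$.

Let $Z_1,\dots,Z_r$ be the members of $\mathcal Z$ in $\mathcal H$. Then $\mathcal K_r\subseteq\langle\mathcal H\rangle\subseteq\mathcal F$, so $r\le j$. Take any $S\in\mathcal H$. If $S$ separates $u$ and $v$, then $Z_{uv}\preceq S$, so $Z_{uv}$ is one of $Z_1,\dots,Z_r$. It follows that $S$ is aligned with $\mathcal K_r$. Its windows with respect to $\mathcal K_r$ lie in $\langle\mathcal H\rangle\subseteq\mathcal F$. Using Lemma 12(ii), we obtain
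$$\mathcal H\subseteq\mathcal L(\mathcal K_r)\subseteq\mathcal L(\mathcal K_j)=\mathcal L.$$
Since $S^*\notin\mathcal L$, it is the first member of $\mathcal C\setminus\mathcal L$. Note that the algorithm does not need to know $r$.

It remains to encode $\mathcal L$. Membership in $\mathcal L$ can be decided from its definition with $O(n^2)$ membership tests for $\mathcal G$ and no calls. We also know the maximal chain $\mathcal K_j=\{K_0\subset\dots\subset K_p\}$. So the partial order on the blocks can be recovered by the procedure of Bixby, Cunningham and Topkis [1]. For each $q$, start from $K_q$ and try to delete $P_{q-1},\dots,P_1$ in turn, accepting a deletion whenever the result lies in $\mathcal L$. The blocks are numbered along a linear extension of the partial order. Hence, by induction, a block is deleted exactly when it is not below $P_q$. ∎

**Proof of Corollary 3.** Apply Theorem 2. If it returns $\mathcal L$, make one call for each nonempty family supplied by Lemma 13, and output the earliest answer. ∎

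**Proof of the upper bound in Theorem 6.** Let $\mathcal L$ be the lattice family of all minimizers of $f$. One call gives its least member. For each $v\in V$, a call on $\mathcal C_{vt}$ tells us whether some member of $\mathcal L$ contains $v$, and if so returns the least one. These $n+1$ answers determine $\mathcal L$. Now use Lemma 13. ∎

**Proof of the upper bound in Theorem 8.** Let $\mathcal G$ be a triple family with first member $S^*$, and suppose that $S^*\notin\mathcal Z$. Use the notation of the proof of Theorem 2. For every pair $u,v$ separated by $S^*$ we have $Z_{uv}\prec S^*$. Hence $S^*$ is aligned with $\mathcal K_r=\{K_0\subset\dots\subset K_p\}\subseteq\mathcal F$.

We show by induction that $S^*\cap K_i\in\mathcal F$. This holds for $i=0$, and nothing changes at a block disjoint from $S^*$. If $P_i\subseteq S^*$, then $S^*\cap K_i$ and $K_{i-1}$ have intersection $S^*\cap K_{i-1}$ and union $K_i$. Three of these four sets lie in $\mathcal F$, so the fourth does too. For $i=p$ we get $S^*\in\mathcal F$, a contradiction. ∎

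## 6. Value Queries

Call a function *negative* if it takes at least one negative value. Let $R(n,M)$ be the randomized query complexity of deciding whether an integer-valued submodular function $g$ on $n$ elements, with $|g|\le M$, is negative.

The next lemma places an arbitrary function of this kind behind each member of a tie. The averaging argument in the second half of its proof is the known one for the OR of independent query problems; see Göös, Jayram, Pitassi and Watson [6].

**Lemma 15.** *Let $\mathcal G_0\subseteq2^U$ have a tie of size $N$. Let $W$ be a nonempty set disjoint from $U$, put $d=|U|+|W|$, and let $\mathcal G=\{S\subseteq U\cup W:S\cap U\in\mathcal G_0\}$. A randomized algorithm that minimizes over $\mathcal G$ every integer-valued submodular function bounded by $5d^3M$ in absolute value makes at least $\frac13N\,R(|W|,M)-1$ value queries.*

**Proof.** Let $\mathcal A$, $\ell$ and $h$ describe the tie. For each $X\in\mathcal A$, let $g_X$ be any integer-valued submodular function on $2^W$ with $|g_X|\le M$. For all other $X\subseteq U$, put $g_X=0$. For $X\subseteq U$ and $Y\subseteq W$, write $j=|X|-\ell$ and define
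$$f(X\cup Y)=g_X(Y)-4M\,j\,(j+|Y|)+4Md^2\,h(X).\tag{4}$$
Since $|j(j+|Y|)|\le d^2$ and $|h|\le d-1$, we have $|f|\le5d^3M$.

**Claim 15.1.** *The function $f$ is submodular. Its minimum over $\mathcal G$ is less than zero exactly when some $g_X$ is negative.*

**Proof.** The last term of (4) is modular. A second difference of $f$ in two elements of $W$ equals the corresponding difference of some $g_X$, so it is nonpositive. In any other second difference, the first term of (4) contributes at most $4M$. The middle term contributes $-4M$ if exactly one of the two elements is in $U$, and $-8M$ if both are. So $f$ is submodular.

For $X\in\mathcal A$ we have $f(X\cup Y)=g_X(Y)$. For $X\in\mathcal G_0\setminus\mathcal A$ we have $f(X\cup Y)\ge-4Md^2+4Md^2=0$. ∎

Suppose that the algorithm makes at most $q$ queries. Run it on $f$, evaluate its output, and accept if the output lies in $\mathcal G$ and has value less than zero. This procedure never accepts when no $g_X$ is negative. Otherwise it accepts with probability at least $2/3$. Each of its at most $q+1$ queries needs at most one value of one of the functions $g_X$ with $X\in\mathcal A$.

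Let $\pi$ be any distribution on the inputs $g$ of the decision problem. We construct a test with at most $3(q+1)/N$ queries and error at most $1/3$ under $\pi$. If $\pi$ is supported on negative functions, no query is needed. Otherwise let $\nu$ be $\pi$ conditioned on $g$ not being negative.

Given $g$, choose $X\in\mathcal A$ uniformly, put $g_X=g$, and draw the other $N-1$ functions independently from $\nu$. Simulate the procedure. If it is about to exceed $3(q+1)/N$ queries to $g$, stop and accept. Otherwise return its answer.

A negative $g$ is accepted with probability at least $2/3$. If $g$ is drawn from $\nu$, the $N$ functions are independent samples from $\nu$, and their joint distribution does not depend on $X$. An uninterrupted run then makes at most $(q+1)/N$ queries to $g$ in expectation. By Markov's inequality, the test accepts with probability at most $1/3$.

The set of inputs is finite, so the minimax principle gives $R(|W|,M)\le3(q+1)/N$. ∎

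**Lemma 16.** (i) $R(n,n^2)\ge(n+1)/3$.

(ii) $Q(n,M)=O\big(\log^2(2nM)\cdot R(n,9n^3M)\big)$.

**Proof.** Suppose that two admissible functions differ at a single set, and that exactly one of them is negative. Their acceptance probabilities differ by at least $1/3$, and the two runs coincide until that set is queried. So, on either function, a decision algorithm queries that set with probability at least $1/3$. We use this observation twice.

(i) As in [7], we use a chain of potential minimizers. The function
$$g(S)=\sum_{i\in S}i-\binom{|S|+1}2$$
takes values in $[0,n^2]$ and vanishes on the $n+1$ initial segments of $\{1,\dots,n\}$. All its second differences equal $-1$. Subtracting $1$ at any one initial segment therefore gives a negative submodular function. Hence, on input $g$, each initial segment is queried with probability at least $1/3$.

(ii) Given $g$ with $|g|\le M$, put
$$g'(S)=n^2\big((n+1)g(S)+|S|\big)+|S|(n-|S|).$$
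Then $|g'|\le4n^3M$, and all second differences of $g'$ are at most $-2$. The only minimizer of $g'$ is the minimal minimizer $Y$ of $g$.

Find $\mu=g'(Y)$ by binary search, applying the decision algorithm to shifts of $g'$ by constants. There are $O(\log(2nM))$ steps. Repeating each step $O(\log(2nM))$ times and taking the majority makes the total error at most $1/6$.

The function $g'-\mu-1$ equals $-1$ at $Y$ and is nonnegative elsewhere. Raising its value at $Y$ to $0$ preserves submodularity. So the decision algorithm, run on $g'-\mu-1$, queries $Y$ with probability at least $1/3$, and we recognize $Y$ by its value. Five independent runs all miss $Y$ with probability less than $1/6$. Every function used is bounded by $9n^3M$ in absolute value. ∎

**Proof of Theorem 5.** Apply Lemma 15 to example (a) with $|U|=|W|=n$. The resulting $\mathcal G$ is again the complement of a lattice family. Therefore, for every integer $M'\geq 1$,
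$$P(2n,\,40n^3M')\ \ge\ \tfrac13\lfloor n^2/4\rfloor\,R(n,M')-1 .$$
Part (i) follows from Lemma 16(ii) with $M'=9n^3M$. Part (ii) follows from Lemma 16(i) with $M'=n^2$.

For (iii), run the algorithm of [5]. It needs the minimal minimizers of $f$ over $O(n^2)$ families $(2^V)_{ab}$. Each of these is found by an unconstrained minimization of $(n+1)f(S)+|S|$ over the elements other than $a$ and $b$. This function is bounded by $3nM$. Repeating each minimization $O(\log n)$ times and keeping the best answer makes the total error at most $1/3$. ∎

Using example (b) in place of example (a) proves the statements about value queries in Theorem 7.

Two gaps remain. The number of calls for parity families is determined only up to an additive term of $2n+1$. The number of value queries lies between $\Omega(n^3)$ and the $O(n^4\log n)$ that follows from [4] and [5]. By Theorem 5, for polynomially bounded integer values, determining its exponent is equivalent to determining the exponent of unconstrained submodular minimization.
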